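\documentclass[a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\caa}{FNE$_{aa}(c)$-nr}
\newcommand{\sym}{$\mathcal{S}$--FNE$_{aa}(c)$-nr}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\emph{#1}}}

\begin{document}

\title{\bf Sponsored Search with Symmetric Binary Externalities:\\ Approximation Sublinear in the User's Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sponsored search auction, the clicks that an ad receives depend on the ads shown above it. Gatti, Rocco, Serafino and Ventre model this with a contextual graph and a user memory of $c$ slots. In their model without reset, general set packing methods lose a factor linear in $c$. We break this barrier when the externalities are symmetric and binary, that is, when two ads are either compatible or in conflict. For arbitrary valuations, qualities and slot prominences, we give a randomized algorithm that loses only a factor $\widetilde O(\sqrt c)$ and runs in expected polynomial time for $c$ up to logarithmic in the number of ads. Against the optimum for users with the longer memory $(1+\epsilon)c$, it loses only $\mathrm{polylog}(c)/\epsilon$. Both guarantees hold against a linear relaxation. For this relaxation, the second one is tight up to logarithmic factors when $\epsilon\ge c^{-1/3}$, and the first cannot be improved beyond $c^{1/3}$. If the platform can withhold clicks, mechanisms that are truthful in expectation achieve the same guarantees.
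\end{abstract}

\section{Introduction}
A sponsored search auction (SSA) chooses which ads to show and in which order. The choice is hard because of \emph{externalities}: the click through rate (CTR) of an ad depends on its slot and on the ads that the user has just seen. In the \emph{cascade} model \cite{AFMP,KM}, every ad discounts all the ads below it by the same factor. Fotakis, Krysta and Telelis \cite{FKT} let the effect depend on the pair of ads and confine it to a \emph{window} of $c$ slots, which represents the memory of the user.

Gatti, Rocco, Serafino and Ventre \cite{GRSV} combine the two ideas. In their problem \caa, each pair of consecutive ads has a continuation probability, given by a \emph{contextual graph}, and an ad is discounted by the last $c$ of these probabilities. For $N$ ads, $K$ slots and constant $c$, they prove APX-hardness and give a $\frac{\log N}{2\min\{N,K\}}$-approximation. They ask whether a constant ratio is possible, and single out $c$ as the central parameter.

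The substantial part of this question is how the ratio depends on $c$. If the page is cut into frames of $2c$ slots, filling the frames is a weighted set packing problem with sets of size $O(c)$, and standard algorithms \cite{Berman,TZ} lose a factor $O(c)$. Generic methods stop there, since a linear loss is necessary for set packing unless $NP\subseteq BPP$ \cite{LST}. To do better, one must use the fact that the sets are paths of a graph. Even for unweighted paths in undirected graphs, the published ratios that we know are linear in the path length. Gong \emph{et al.} \cite{Gong} obtain $0.4394k+O(1)$ for covering vertices by disjoint paths of order at least $k$, and Guruswami and Lee \cite{GL} leave open the approximability of packing $k$-vertex paths.

\subsection{Our contribution}
We study contextual graphs that are \emph{symmetric} and \emph{binary}. Two ads are either compatible, or in conflict, and a conflicting pair in consecutive slots costs the attention of the user for as long as she remembers it. This is the symmetric case of the binary subclass of \cite{GRSV}. It contains Hamiltonian Path for every $c\ge1$. Valuations, qualities and slot prominences are unrestricted.

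Our main result is an algorithm that loses a factor $\widetilde O(\sqrt c)$, where the tilde hides powers of $\log c$. The loss does not depend on $N$, on $K$ or on the range of the valuations. We also show that the polynomial part of this loss comes from the sharp end of the window. If the benchmark is the optimum for users who remember $d\le c$ more slots, the loss is $\widetilde O(\min\{\sqrt c,\,c/(d+1)\})$. A benchmark with one percent more memory thus makes the loss polylogarithmic. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|}
\cline{2-3}
 & \textbf{benchmark with window $c$} & \textbf{benchmark with window $c+d$, $\;c^{2/3}\le d\le c$}\\ \hline
\multicolumn{1}{|l|}{\textbf{Set packing}} & $O(c)$ & $O(c)$\\ \hline
\multicolumn{1}{|l|}{\textbf{Algorithm}} & \rule{0ex}{12pt}$\widetilde O(\sqrt c)$ & $\widetilde O(c/d)$\\ \hline
\multicolumn{1}{|l|}{\textbf{Mechanism}} & \rule{0ex}{12pt}$\widetilde O(\sqrt c)$ & $\widetilde O(c/d)$\\ \hline
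\multicolumn{1}{|l|}{\textbf{LP gap}} & \rule{0ex}{12pt}$\Omega(c^{1/3})$ & $\Omega(c/d)$\\ \hline
\end{tabular}
\caption{Factor lost in social welfare with symmetric binary externalities and no reset. The last three rows are Theorems~\ref{thm:main}, \ref{thm:mech} and \ref{thm:gap}. The mechanism is truthful in expectation and withholds clicks. The last row limits our relaxation and is not a hardness result.}\label{tab:results}
\end{table}

The algorithm samples overlapping paths from a linear program. It then cuts them up and assembles new paths, which must be long and must also contain the valuable ads. Two tools make this possible. The first merges many disjoint cycles into few, while keeping most of any given weight. The second turns disjoint heavy paths into disjoint heavy paths with prescribed starting points.

Joining two cycles along two nearby links is a classical device. Long cycles are also assembled from pieces in recent work on vertex-transitive graphs \cite{BCPS,LM,MZ}; our graphs have no such symmetry. The sweep in our second tool is modeled on Robertson and Seymour's ordering of a unique linkage \cite{RS}, and we run on it an exclusion process with Metropolis-type rates. We also use color coding \cite{AYZ}, as in \cite{GRSV}, Mader's theorem \cite{Mader}, and the method of Lavi and Swamy \cite{LS} for the mechanism.

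\section{Model}
We use the model of \cite{GRSV}. There are $N$ ads and $K$ slots. Ad $i$ has a quality $q_i\in[0,1]$ and a valuation $v_i\ge0$ per click, and we write $w_i=q_iv_i$. The slots have prominences $1=\Lambda_1\ge\dots\ge\Lambda_K\ge0$. An allocation $\theta$ puts an ad $\theta(s)$ in each slot $s$ or leaves it empty, using each ad at most once. With window $c\ge1$, the ad $i$ in slot $s$ has
\[
CTR_i(\theta)=q_i\Lambda_s\prod_{l=\max\{1,s-c\}}^{s-1}\gamma_{\theta(l),\theta(l+1)},
\]
and ads that are not shown get no clicks. There is no reset: a factor involving an empty slot is $0$. The social welfare is $SW_c(\theta)=\sum_i CTR_i(\theta)v_i$, and $\OPT_c$ is its maximum. Note that $\OPT_c$ is nonincreasing in $c$.

We denote by \sym{} the subclass with $\gamma_{i,j}=\gamma_{j,i}\in\{0,1\}$. Its contextual graph $G$ is undirected, with an edge $ij$ when $\gamma_{i,j}=1$. Slot $s$ \emph{pays} if the slots $\max\{1,s-c\},\dots,s$ hold a path of $G$. Then $SW_c(\theta)$ is the sum of $\Lambda_sw_{\theta(s)}$ over the paying slots.

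Paths are simple and are read from a specified first vertex. \emph{Disjoint} means vertex-disjoint. A family of paths may have repeated members, and has \emph{congestion} $D$ if no vertex lies on more than $D$ of them. We fix an integer $0\le d\le c$ and put
\begin{gather*}
c'=c+d,\qquad \sigma=\max\{\lceil\sqrt c\,\rceil,\lfloor d/2\rfloor\},\qquad k=4c,\qquad \ell=\lceil\log_2k\rceil,\\
D=\ell+2,\qquad t=2000\ell,\qquad m=25Dt^4,\qquad m'=10^5m,\qquad \Delta=1000m'.
\end{gather*}
We write $A\gtrsim B$, or $B\lesssim A$, if $A\ge B/\ell^{C}$ for an absolute constant $C$. The five parameters on the second line are all $\lesssim1$. When we bound from below the expectation of a count, the algorithm repeats the experiment until the count reaches the bound. The counts and the denominators of the bounds are polynomially bounded, so this takes expected polynomial time.

\subsection{Mechanism design}
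Only the valuations are private. A randomized mechanism maps bids to a random allocation and to payments. It is \emph{truthful in expectation} if bidding $v_i$ maximizes the expected utility of advertiser $i$, whatever the others bid. We say that the platform can \emph{withhold clicks} if it can show an ad, with unchanged externalities, without delivering the clicks to its advertiser. This ability is not part of the model of \cite{GRSV}, and we use it only in Section~\ref{sec:mech}.

\section{\sym{} is Approximable within $\widetilde O(\sqrt c)$}
We compare our allocation with the value $\LP_{c'}$ of a relaxation defined below.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $\rho=\ell^{C}\min\{\sqrt c,\,c/(d+1)\}$. Given an instance of \sym{} and an integer $0\le d\le c$, a randomized algorithm finds an allocation $\theta$ with
\[
SW_c(\theta)\ \ge\ \frac{\LP_{c+d}}{\rho}\ \ge\ \frac{\OPT_{c+d}}{2\rho}.
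\]
Its expected running time is $2^{O(c)}$ times a polynomial in the input size.
\end{theorem}

\emph{Frame} $0$ consists of slots $1,\dots,c'$. Frame $j\ge1$ consists of slots $(j-1)c'+1,\dots,(j+1)c'$. Frames are cut off at slot $K$. A \emph{block} of frame $j$ is a path of $G$ that fits in the frame and is placed from its first slot on. All the vertices of the block are \emph{credited} if $j=0$; otherwise those after the first $c'$ are. The value $val(B)$ of a block is the sum of $\Lambda_sw_i$ over its credited vertices $i$, where $s$ is the slot of $i$. We let
\[
\LP_{c'}=\max\Big\{\sum_B val(B)\,x_B\ :\ \sum_{B\text{ of frame }j}x_B\le1\ \ \forall j,\quad \sum_{B\ni i}x_B\le1\ \ \forall i,\quad x\ge0\Big\}.
\]

\begin{proposition}\label{prop:lp}
We have $\LP_{c'}\ge\OPT_{c'}/2$. An optimal solution of polynomial support can be found in time $2^{O(c)}$ times a polynomial.
\end{proposition}
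\begin{proof}
Take an optimal allocation for window $c'$. Its paying slots in frame $0$ hold a block. For $j\ge1$, let $s_1$ and $s_2$ be the first and the last paying slot in $(jc',(j+1)c']$, if there is any. Both windows contain slot $jc'$, so slots $s_1-c',\dots,s_2$ hold a path inside frame $j$. Moving it up to the start of the frame gives a block whose value is at least the welfare of slots $s_1,\dots,s_2$. Every slot is in at most two frames, so we can give each of these blocks $x_B=1/2$.

Separating the dual means finding, for each frame, a path of at most $2c'$ vertices that maximizes a sum of position-dependent vertex weights. Color coding \cite{AYZ} does so in the stated time, and the ellipsoid method applies.
\end{proof}

The heart of the proof is the following statement about undirected graphs, which we prove in Section~\ref{sec:round}. Some vertices are \emph{terminals}. A terminal on a path is \emph{late} if it comes after the first $c$ vertices.

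\begin{proposition}\label{prop:round}
Let $\PP$ be a family of $M$ paths with congestion $D$. Suppose that each has at most $k$ vertices and has at least $h\ge1$ terminals after its first $c+d$ vertices. In expected polynomial time we can find disjoint paths, in the union of $\PP$, with $\gtrsim Mh\sigma/c$ late terminals in total.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x$ be optimal. Each frame independently draws at most one block, $B$ with probability $x_B$. Discard each block having a vertex that lies in more than $D$ drawn blocks. A drawn block is discarded with probability at most $k/D!\le1/2$. The value of the surviving blocks is thus at least $\LP_{c'}/2$ in expectation, and it never exceeds $D\cdot\LP_{c'}$. After $O(D)$ expected trials it is at least $\LP_{c'}/4$. If frames $0$ and $1$ carry half of it, output the better of their blocks. Otherwise drop these two blocks, and all blocks of value $0$.

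For a block $B$ of frame $j\ge2$, let $\lambda_B=\Lambda_{jc'}$, and let $w(B)$ be the sum of $w_i$ over its credited vertices. Then $val(B)\le\lambda_Bw(B)$. Vertices with $w_i<w(B)/(2k)$ contribute at most half of $w(B)$. Hence there are an integer $b=b(B)$ and a power of two $h\le k$ such that $B$ has at least $h$ credited vertices with $w_i\in[2^b,2^{b+1})$, and $h2^b\gtrsim w(B)$. Keep the blocks with one value of $h$, one parity of $j$ and one residue of $b$ modulo $2\ell$, chosen so that
\[
\sum_B\lambda_B\,h\,2^{b(B)}\gtrsim\LP_{c'}.
\]
Redistribute the frames, with their values $\lambda$, among these blocks so that a larger $b$ gets an earlier frame. The sum does not decrease.

For each $b$, apply Proposition~\ref{prop:round} to the $M_b$ blocks of class $b$, with the ads having $w_i\in[2^b,2^{b+1})$ as terminals. On each resulting path consider the stretches of positions $(i-1)c+1,\dots,(i+1)c$ for $i\ge1$. Taking the odd or the even ones, we obtain disjoint \emph{units} of at most $2c$ vertices, in which at least half of the late terminals are still late. Discard the units with no late terminal. Fewer than $kM_b/c=4M_b$ remain, and we keep the best $M_b$, or all if there are fewer.

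Match the units of class $b$ to the frames of that class, giving earlier frames to units with more late terminals. The \emph{worth} of a unit is $\lambda2^b$ times its number of late terminals, where $\lambda$ is the value attached to its frame. By Chebyshev's sum inequality, the total worth over all classes is $\gtrsim(\sigma/c)\LP_{c'}$.

Delete every unit that meets a unit of a higher class. A unit of class $b$ is worth at least $\lambda2^b$. It meets at most $2c$ units of each lower class $b'$, each worth at most $c\lambda2^{b'}$. Since $2^{2\ell}\ge16c^2$, these add up to at most $\lambda2^b/4$. So three quarters of the worth remain.

Place the unit matched to frame $j$ at the start of frame $j-1$. These frames are disjoint, and each late terminal gets a paying slot of prominence at least $\Lambda_{jc'}$. The welfare is therefore at least the remaining worth. Finally, $c/\sigma\le4\min\{\sqrt c,\,c/(d+1)\}$.
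\end{proof}

\section{Merging Cycles and Rooting Paths}
This section proves the two auxiliary lemmata needed for Proposition~\ref{prop:round}.

\subsection{Merging}
A path \emph{crosses} a vertex set $T$ if it has vertices both in $T$ and outside $T$. We call $T$ \emph{sparse} for a family $\FF$ if the number of paths of $\FF$ contained in $T$ is positive and is at least $20\ell$ times the number that cross $T$.

Given disjoint vertex sets, called classes, a \emph{connector} is a path that joins two different classes and has no inner vertex in any class. We use the following consequence of Mader's theorem \cite{Mader}: if the maximum number of disjoint connectors is $\nu$, then some set of at most $2\nu$ vertices meets every connector. The connectors and the set can be found in polynomial time \cite{CCG}.

\begin{lemma}\label{lem:merge}
Let $\FF$ be a family of paths with congestion $D$ in a graph $H$. Let $r$ disjoint cycles of $H$ be given, each meeting at least $m$ paths of $\FF$, with nonnegative vertex weights of total $W>0$. Let $R\ge\max\{1,r/k^5\}$. In expected polynomial time we can find either
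\begin{itemize}
\item[(a)] at most $R$ disjoint cycles of $H$ of total weight at least $0.9W$, or
\item[(b)] at least $\max\{2,R/(8t)\}$ disjoint sets that are sparse for $\FF$.
\end{itemize}
\end{lemma}
\begin{proof}
Discard the cycles of weight less than $W/(100r)$, and set $L=W/(50r)$. Every cycle now weighs at least $L/2$. While $L/2<W/R$, we double $L$ and run a \emph{phase} that restores this property. There are at most $\log_2(200k^5)\le9\ell$ phases. We stop at once if only one cycle is left. We will check that every cycle always meets at least $m/2$ paths of $\FF$.

During a phase, the weight of deleted vertices stays on a neighboring vertex as \emph{phantom} weight. A cycle is \emph{small} if its weight, phantom included, is less than $L$, and \emph{large} otherwise. Let $s$ be the number of small cycles. The phase continues while $s\ge W/(tL)$. Take each small cycle as a class, and the union of the large cycles, if any, as one more class. There are at least $\max\{2,s\}$ classes.

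\step{Few connectors.} Suppose that there are fewer than $96t^3s$ disjoint connectors. Then a set $X$ with $|X|<192t^3s$ meets all connectors. For each class, let $T$ consist of the class and of the components of $H-X$ that meet it. These sets are disjoint. A path that avoids $X$ crosses none of them, and a path with $x\ge1$ vertices in $X$ meets at most $2x+1\le3x$ of them. So there are at most $3D|X|<576Dt^3s$ crossings in total, and more than half of the sets are crossed by at most $1152Dt^3$ paths. Each set meets at least $m/2=25000\ell Dt^3$ paths, so these sets are sparse. Since $L<4W/R$, we have $s>R/(4t)$, and (b) holds.

\step{Many connectors.} Otherwise take $96t^3s$ disjoint connectors. We cut the cycles into paths, called \emph{intervals}.

On a small cycle, assign each path of $\FF$ that meets it to one common vertex. Walk around the cycle, and close an interval as soon as it has weight at least $L/t$ or at least a $1/t$ fraction of the assigned paths. This gives at most $4t$ intervals. Select one uniformly at random.

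Walk around a large cycle, and close a \emph{section} as soon as it has weight at least $L$; the remainder joins the last section. Cut each section into intervals, closing one as soon as it has weight at least $L/t$. Apart from one vertex, a section weighs less than $2L$, so it has at most $4t$ intervals. Color the sections with three colors so that neighboring ones differ. Pick a random color, and select a random interval in each section of that color.

The choices for different cycles are independent. Every connector has an end on a small cycle, so both its ends are in selected intervals with probability at least $1/(48t^2)$. We can thus assume that this happens for at least $2ts$ connectors. At most $s+W/L\le2ts$ intervals are selected. The multigraph with these intervals as nodes and these connectors as edges therefore has a cycle, with $n\ge2$ nodes. At least $n/2$ of the nodes lie on small cycles.

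We \emph{switch} along it: add its connectors, and in each of its intervals delete the edges and inner vertices of the arc between the two connector ends. The result is again a family of disjoint cycles. Each deleted arc weighs less than $L/t$.

If all $n$ nodes lie on small cycles, these become a single cycle. Otherwise every new cycle contains a piece of a large cycle. Such a piece has all the weight of its cycle or contains a whole section, so every new cycle is large. In both cases $s$ drops by at least $n/2$.

\step{Accounting.} At the start of a phase every cycle weighs at least $L/4$, so $s\le4W/L$. Hence at most $8W/L$ arcs are deleted, and the phantom weight is at most $8W/t$. At the end of the phase, discard the small cycles, losing at most $W/t$. Discard also the large cycles of real weight less than $L/2$. They have less real than phantom weight, so this loses at most $8W/t$. Then forget the phantom weight. The total loss over all phases is at most $W/100+9\ell\cdot17W/t<0.1W$.

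Every cycle created by a switch contains a connector. Hence it contains some small cycle except for one arc, and it meets at least a $1-1/t$ fraction of the paths that this small cycle met. Within a phase, a small cycle results from at most two successive switches, since each adds at least $L/4$ to its weight. So the least number of paths met by a cycle is multiplied by at least $(1-1/t)^3$ in each phase. As $(1-1/t)^{27\ell}\ge1/2$, it stays at least $m/2$.

At the end there is one cycle, or every cycle weighs at least $W/R$. This gives (a).
\end{proof}

\subsection{Rooting}
Let $\beta=1/4000$.

\begin{lemma}\label{lem:root}
Let a graph contain $n$ disjoint paths, called tracks, each with exactly $Z\ge1$ marked vertices and with one vertex designated as its target. Suppose that $n$ disjoint paths join a set of roots to the $n$ targets; they may meet the tracks arbitrarily. In expected polynomial time we can find at least $\beta n$ disjoint paths, each starting at a root and containing at least $\beta Z$ marks.
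\end{lemma}
\begin{proof}
Let $\eta=Z/6$. We first grow a \emph{wire} from each of the $n$ roots used by the given paths. We then route tokens along the wires.

\step{The sweep.} A wire is a sequence of \emph{cells}, of which the last is \emph{current}. A cell is a subpath of a track, or a single vertex on no track. All cells are disjoint, and the first vertex put in a cell is its \emph{entry}. Some track edges between cells are declared \emph{gates}. A wire is \emph{running} or \emph{stopped}.

Each running wire has a \emph{lead}, which is a path from its current cell to a target. The leads are disjoint, and only their first vertices lie in cells. Initially each cell is a root, and the leads are the given paths.

A track edge leaving the current cell of a running wire is \emph{pending}, unless it is a gate or it leads to the last cell of a stopped wire. A running wire is \emph{finished} if it has no pending edge and its lead is a single vertex. While some running wire is unfinished, apply the first possible move.
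\begin{enumerate}
\item If a pending edge joins two current cells, make it a gate.
\item If an unfinished wire has no pending edge, call the first vertex of its lead the \emph{exit} of its cell. Remove this vertex from the lead, and let the next vertex form the new current cell.
\item Otherwise each unfinished wire $u$ has a pending edge to a vertex $y_u$. This vertex is in no cell, because cells are left only when they have no pending edge. If some $y_u$ is on no lead, add it to the cell of $u$. If not, $y_u$ is on the lead of an unfinished wire $f(u)$, and the map $f$ has a cycle. For each $u$ on this cycle, add $y_u$ to the cell of $u$, and give $u$ the part of the lead of $f(u)$ from $y_u$ on.
\end{enumerate}
The moves preserve the invariants and the set of targets at which leads end. Each move creates a gate or puts a new vertex in a cell, so the sweep ends. In the last cell of a wire, we take the entry as exit.

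Let $a_I$ be the number of marks in cell $I$. A cell is \emph{inner} once it has two gates; it cannot grow after that. We stop a wire, and discard its lead, as soon as (i) its current cell has at least $\eta$ marks, or (ii) its inner cells have at least $\eta$ marks in total. The inner cells of any wire thus have fewer than $2\eta$ marks.

Call a track \emph{clean} if, at the end, a lead ends at its target and it does not contain the last cell of a stopped wire. No edge is pending at the end, so a clean track is partitioned into cells, with a gate between any two consecutive ones. Its inner cells have at least $Z-2\eta=4\eta$ marks. Each wire has fewer than $\eta$ marks in inner cells of clean tracks, so fewer than $n/4$ tracks are clean. A stopped wire prevents at most two tracks from being clean. Hence at least $3n/8$ wires are stopped.

Suppose that at least $3n/16$ wires are stopped by (i). Follow each of them from its root to the entry of its last cell, and then towards the end of that cell which gives more marks. These paths are disjoint and have at least $\eta/2$ marks each, so we are done. We may therefore assume that
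\begin{equation}\label{eq:load}
\sum_{I\text{ inner}}a_I\ge 3n\eta/16 .
\end{equation}

\step{The tokens.} For each inner cell $I$ choose a \emph{good} gate, such that the part of $I$ from this gate to the exit has at least $a_I/2$ marks. Number the gates along each track, and \emph{open} the odd or the even ones by a fair coin. Each cell has at most one open gate.

Put a token on each wire independently with probability $1/2$, and replay the sweep. A token follows its wire, except at open gates. Given the open gates, we maintain that the wires are occupied independently, wire $u$ with a known probability $p_u\in[1/4,1/2]$. When an open gate appears between wires $u$ and $v$, we do two things.

First, if $u$ is occupied and $v$ is not, the token moves to $v$ with probability $1/(8p_u(1-p_v))\le1$, and symmetrically. Each of the two moves has overall probability exactly $1/8$, so the joint distribution of the occupied wires does not change.

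Second, for each of the two cells $I$ whose good gate this is, the token now on the wire of $I$, if any, \emph{retires} with probability $a_I/(4\eta)$. It goes to the exit of $I$ and leaves the process. This preserves independence. The retirement probabilities on a wire add up to at most $1/2$, so $p_u$ stays at least $1/4$.

A token enters a cell at its entry or open gate, and leaves at its exit or open gate. It can enter through the gate only if no token came through the entry. So each cell is visited at most once, and the routes of the tokens are disjoint paths starting at roots.

A visit to $I$ is \emph{productive} if the token enters through the good gate. The token then collects at least $a_I/2$ marks. By \eqref{eq:load}, the expected number of tokens that retire at a productive visit is
\[
\sum_{I\text{ inner}}\frac12\cdot\frac18\cdot\frac{a_I}{4\eta}\ \ge\ \frac{3n}{1024}.
\]
Call a productive visit \emph{early} if the sum of $a_I$ over the productive visits of the token so far, this one included, is at most $\eta/256$. The retirement probabilities at the early visits of a token add up to at most $1/1024$. So in expectation at least $n/512$ tokens retire at a productive visit that is not early. Each has collected at least $\eta/512\ge\beta Z$ marks.
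\end{proof}

\section{The Rounding Algorithm}\label{sec:round}
We now prove Proposition~\ref{prop:round}. We may assume that $c$ exceeds a large absolute constant, since otherwise a greedy choice of $M/(kD)$ disjoint paths of $\PP$ suffices. Let $H$ be the union of $\PP$. On each path fix $h$ terminals after the first $c+d$ vertices, and call them \emph{its} terminals.

Steps 1 to 5 find either the required paths, or a set that is sparse for $\PP$ and contains at most $\min\{M/2,k^4\}$ of its paths. Step 6 deals with the second outcome. We repeatedly use that
\begin{equation}\label{eq:exit}
\text{it suffices to find}\ \gtrsim M\sigma/c\ \text{ disjoint paths of }\PP .
\end{equation}
In particular, a single path suffices if $M\lesssim c/\sigma$.

\step{Step 1: tails and cores.} Let $\PP_1=\PP$. For $j=1,\dots,4$ and $P\in\PP_j$, the \emph{front $j$-tail} of $P$ is its longest initial segment that meets at most $3^jm'$ other paths of $\PP_j$. The \emph{back $j$-tail} is defined in the same way from the other end. The \emph{$j$-core} consists of the vertices in neither tail. For $j\le3$, let $\PP_{j+1}$ consist of the paths of $\PP_j$ that meet the $j$-tails of at most $\Delta$ other paths. Each round removes at most $54m'M/\Delta$ paths, so $|\PP_4|\ge0.8M$.

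A core is \emph{valuable} if it contains at least $h/3$ of the terminals of its path. It is \emph{long} if it has at least $\sigma$ vertices. Cores shrink as $j$ grows, so each property is lost at most once. Every $P\in\PP_4$ therefore has some $j\le3$ for which its $j$-core and $(j+1)$-core agree on both properties.

Choose $\Omega(M)$ paths of $\PP_4$ that agree on $j$, on the two properties, and on which $j$-tail is \emph{richer}, that is, has more of the terminals of the path. Call them \emph{eligible}. From now on, tails and cores are those of level $j$, the \emph{inner core} is the $(j+1)$-core, and $\QQ=\PP_{j+1}$. If the cores are not valuable, the richer tails have at least $h/3$ terminals each.

Two paths of $\QQ$ \emph{clash} if one meets a tail of the other. A path clashes with at most $\Delta+54m'\le2\Delta$ others.

\step{Step 2: three direct cases.} Suppose that the cores are not long and $\sigma=\lceil\sqrt c\,\rceil$. Each eligible path meets at most $54m'+D\sigma$ other eligible paths. A greedy choice gives $\gtrsim M/\sigma\gtrsim M\sigma/c$ disjoint ones. So from now on, \emph{if the cores are not long, then $d\ge2\sigma$}.

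For the other two cases, choose greedily $\gtrsim M$ eligible paths no two of which clash. If the cores are not valuable and the front tails are richer, output these front tails.

Suppose that the cores are neither valuable nor long, and the back tails are richer. The chosen paths with empty core are disjoint, so by \eqref{eq:exit} we may assume that at least half of the cores are nonempty. Among these paths keep $\gtrsim M\sigma/c$ whose front tails differ in length by less than $\sigma$. Their cores avoid all their tails and have congestion $D$. By Menger's theorem, the union of the cores contains $\gtrsim M\sigma/c$ disjoint paths, each from the first vertex of a core to the last vertex of a core. Extend each by the corresponding front and back tails. A terminal in a back tail moves towards the start by less than $2\sigma\le d$ positions, so it is late, and we are done.

\step{Step 3: cycles.} In all remaining cases, the cores are valuable or long. If they are valuable, mark $y_1=\lceil h/3\rceil$ terminals in the inner core of each eligible path; these marks have \emph{type 1}. If they are long, mark $y_2=\sigma$ vertices in each inner core; these have \emph{type 2}. A mark belongs to the path for which it was chosen.

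\begin{proposition}\label{prop:cycles}
We can find either $\gtrsim M$ disjoint paths of $\PP$, or the following: a set $\RR$ of eligible paths no two of which clash, and disjoint cycles in the graph $H'$ obtained from $H$ by deleting the tails of $\RR$, such that
\begin{itemize}
\item each cycle meets at least $m$ paths of $\PP$ that lie in $H'$;
\item for each type $i$ in use, the cycles contain $\gtrsim My_i$ vertices that carry a type $i$ mark of a path of $\RR$.
\end{itemize}
\end{proposition}
\begin{proof}
Color each eligible path \emph{red} independently with probability $p=1/(10^4\Delta)$. A path of $\QQ$ is \emph{free} if it is not red and meets no tail of a red path.

We grow a forest $F$ of maximum degree $3$ by making $\lceil|\QQ|/(1000m)\rceil$ independent draws. Since inner cores are nonempty, $|\QQ|\ge m'$, and there are at most $|\QQ|/(500m)$ draws. Each draw picks a uniformly random $Q\in\QQ$ and a random direction along it. If $Q$ is not free, nothing happens. If $Q$ is free and disjoint from $F$, it becomes a new tree. Otherwise, consider each maximal subpath of $Q-F$. If it is preceded, in the chosen direction, by a vertex of degree at most $2$ in $F$, we attach it to that vertex. The paths that started the trees are disjoint.

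A \emph{chord} of a red path $P$ is a maximal subpath of $P-F$ with three properties. It has a neighbor on $P$ at each end, and these two \emph{feet} have degree at most $2$ in $F$. Neither it nor its feet lie on another red path. It meets at least $m$ free paths. The forest avoids all red tails, and hence so do the chords.

We claim that, given that $P$ is red, a vertex $v$ of its inner core lies in a chord of $P$ with probability at least $0.98$.

Call a path of $\QQ$ a \emph{candidate} if it meets $P$ but not its tails. On each side of $v$, with $v$ included, $P$ meets more than $3^{j+1}m'-2\cdot3^jm'\ge3m'$ candidates. The two \emph{arms} are the shortest subpaths from $v$, one in each direction, that meet at least $2m'$ candidates. Together they meet at most $4m'+2D+54m'\le\Delta$ other paths of $\QQ$. So another red path meets an arm with probability at most $10^{-4}$. A candidate fails to be free with probability at most $p(\Delta+1)$. By Markov's inequality, each arm meets at least $m'$ free paths, except with total probability at most $8\cdot10^{-4}$. Fix a coloring in which neither failure occurs.

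For a vertex $u$ on a path $Q$, the \emph{guards} of $(Q,u)$ at a given time are the nearest vertices of $F$ before and after $u$ on $Q$, where they exist. The pair becomes \emph{spoiled} when a drawn path contains one of its current guards. This ever happens with probability at most $2D/(500m)\le10^{-3}$. A guard entered $F$ with degree at most $2$ and has been a guard ever since. So the guards of an unspoiled pair have degree at most $2$.

For one arm, fix $m'$ free paths $Q$ that meet it, and a vertex $u_Q$ of the arm on each. With probability at least $0.998$, at most half of the pairs $(Q,u_Q)$ are ever spoiled. While $F$ misses the arm and at most half of the pairs are spoiled, each draw adds some $u_Q$ to $F$ with probability at least $m'/(4|\QQ|)$. So the final forest misses the arm with probability at most $0.002+e^{-25}$.

Let $I$ be the shortest subpath from $v$ along one arm that meets at least $m$ free paths. It meets at most $2m$ of them, so $F$ meets $I$ with probability at most $0.004$. If $F$ meets both arms, misses $I$, and $(P,v)$ is unspoiled, then $v$ lies in a chord. The failure probabilities add up to less than $0.02$, which proves the claim.

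Let $\RR$ consist of the red paths that clash with no red path and have at least half of their marks of each type in chords. By the claim and Markov's inequality, a red path is in $\RR$ with probability at least $0.9$. So we can obtain $|\RR|\gtrsim M$. If $|\RR|\le100$, or if $F$ has at least $|\RR|/100$ trees, we have $\gtrsim M$ disjoint paths of $\PP$. Assume that neither holds.

Divide $\RR$ as evenly as possible among the types in use, and on each path count only the marks of its type. On each path keep the odd or the even chords, whichever have more marks. The kept chords have distinct feet. Together with $F$ and the edges to their feet, they form a graph $\Gamma\subseteq H'$ of maximum degree $3$. They carry at least $|\RR|y_i/12$ marks of type $i$. The number of chords on no cycle of $\Gamma$ is less than the number of trees. So the other chords carry $W_i\ge|\RR|y_i/20$ marks of type $i$.

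A uniformly random element of the cycle space of $\Gamma$ contains each of these chords with probability $1/2$. We thus find an element $C_i$ with at least $W_i/2$ marks of type $i$. If both types are in use, one of $C_1$, $C_2$ and their symmetric difference has at least $W_i/4$ marks for both $i$. Since $\Gamma$ has maximum degree $3$, this element is a union of disjoint cycles. Each contains a whole chord, as $F$ is a forest, and so meets at least $m$ free paths.
\end{proof}

By \eqref{eq:exit}, we may assume the second outcome of Proposition~\ref{prop:cycles}.

\step{Step 4: exactly one type is in use.} Let $y$ be the number of marks per path. There are two cases.
\begin{itemize}
\item The cores are long but not valuable. By Step 2, the back tails are richer. Let the \emph{root} of $P\in\RR$ be the last vertex of its core, and put $Z=\max\{Dy,\lceil c/\beta\rceil\}$.
\item The cores are valuable but not long. Each core contains a terminal after position $c+d$, so each front tail has at least $c+d-\sigma\ge c$ vertices. Let the root of $P\in\RR$ be the first vertex of its core, and put $Z=Dy$.
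\end{itemize}
In both cases $Z/y\lesssim c/\sigma$. Give weight $1$ to the $W\gtrsim My$ marked vertices supplied by Proposition~\ref{prop:cycles}, and drop the cycles of weight $0$. Let $R=W/(4Z)\gtrsim M\sigma/c$. If $R<1$, then \eqref{eq:exit} applies. Otherwise there are at most $W\le k^5R$ cycles, and we apply Lemma~\ref{lem:merge} in $H'$, with $\FF$ the paths of $\PP$ that lie in $H'$. In outcome (b), each sparse set contains a path of $\PP$, and \eqref{eq:exit} applies again.

In outcome (a), cut the cycles into tracks with exactly $Z$ marks each. This wastes fewer than $Z$ marks per cycle, so there are $n\ge W/(2Z)$ tracks. Let each mark on a track send $1/Z$ units of flow along its own path of $\RR$ to the root of that path. The flow stays in $H'$, every track sends one unit, and every vertex carries at most $Dy/Z\le1$. By integrality of flows, $n$ disjoint paths of $H'$ join roots to one vertex of each track. Lemma~\ref{lem:root} now gives at least $\beta n$ disjoint paths of $H'$, each starting at a root and having at least $\beta Z$ marks.

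In the first case, each of these paths has at least $c$ vertices. Reverse it and append the back tail at its root. This gives $\gtrsim M\sigma/c$ disjoint paths with at least $h/3$ late terminals each. In the second case, prepend the front tail at the root. All the marks become late terminals, and there are at least $\beta^2nZ\gtrsim Mh$ of them.

\step{Step 5: both types are in use.} Weight the marked vertices on the cycles uniformly within each type, so that each type has total weight $1$. Apply Lemma~\ref{lem:merge} in $H$, with $\FF=\PP$ and $R=\max\{1,M/k^3\}$. This is allowed, as there are at most $Mk$ cycles. In outcome (b), one of the sparse sets contains at most $\min\{M/2,8tk^3\}\le\min\{M/2,k^4\}$ paths of $\PP$, as promised.

In outcome (a), at most $R$ cycles keep at least $0.8$ of each type. They have $\gtrsim M\sigma$ vertices and $\gtrsim Mh$ terminals. If $M\le k^3$, there is one cycle. Either it has at least $2c$ vertices, or $M\lesssim c/\sigma$ and \eqref{eq:exit} applies. If $M>k^3$, the cycles with fewer than $2c$ vertices hold at most $M/k^2$ terminals, which is less than half of the total because $c$ is large.

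So cycles with at least $2c$ vertices hold $\gtrsim Mh$ terminals. Opening such a cycle at a random edge makes each of its terminals late with probability at least $1/2$. We open each at its best edge and output the resulting paths.

\step{Step 6: sparse sets.} If Step 5 returns a sparse set $T$, delete the paths that cross $T$. Recurse separately on the paths contained in $T$ and on those that avoid $T$. Both families are smaller than $\PP$, and their unions are disjoint.

Charge the deleted paths to those contained in $T$, at most $1/(20\ell)$ to each. After its first charge, a path is in a family of size at most $k^4$, and each later charge at least halves this size. So it is charged at most $4\ell+1\le5\ell$ times, and at most $M/4$ paths are deleted in all. The families on which the recursion ends have disjoint unions and total size at least $3M/4$. Their solutions together have $\gtrsim Mh\sigma/c$ late terminals. This proves Proposition~\ref{prop:round}. \qed

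\section{The Relaxation has a Polynomial Gap}
We now show that no rounding of our relaxation can lose only a polylogarithmic factor at the exact window. For $d\ge c^{2/3}$, the first inequality of Theorem~\ref{thm:main} is tight up to powers of $\log c$.

\begin{theorem}\label{thm:gap}
For all $c\ge1$ and $0\le d\le c$, there is an instance of \sym{} with
\[
\LP_{c+d}/\OPT_c=\Omega\big(\min\{c^{1/3},\,c/(d+1)\}\big).
\]
\end{theorem}
\begin{proof}
We adapt the familiar grid obstruction to disjoint paths. For an integer $n$, put $g=2n(n+1)$ and $b=d+g+1$. Take the largest $n$ with $g+nb+2\le c$. If no $n\ge1$ qualifies, the claimed bound is a constant, and a single ad proves it. Otherwise $n$ has the claimed order.

Take the grid with rows $0,\dots,n$ and columns $1,\dots,2n$, which has $g$ vertices. For each $i=1,\dots,n$, make three additions:
\begin{itemize}
\item subdivide the edge of row $0$ between columns $2i-1$ and $2i$ by $b$ vertices, which form a \emph{detour};
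\item attach a pendant path of $c-g-1$ vertices to the left end of row $i$;
\item attach a pendant terminal to the right end of row $i$.
\end{itemize}
Terminals have $w_i=1$ and the other ads have $w_i=0$. There are $(n+1)c'$ slots, all of prominence $1$.

Let $P_i$ follow the $i$-th pendant path, row $i$, column $2i-1$, the $i$-th detour, column $2i$, and row $i$ again up to its terminal. It has between $c'+1$ and $2c$ vertices. These paths have congestion $2$. Giving $P_i$ weight $1/2$ in frame $i$ shows that $\LP_{c'}\ge n/2$.

Now take any allocation. Terminals have degree one, so at most two of them pay in the first $c$ slots. A terminal that pays in a later slot ends a path of $c+1$ vertices, namely its window. This path starts in one of the pendant paths on the left, as otherwise it has at most $g+nb+2\le c$ vertices. It uses a detour, as otherwise it has at most $(c-g-1)+g+1=c$ vertices. It contains no other terminal, so the windows of two such terminals are disjoint.

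Suppose that there are two such windows. One runs from its detour to the right side of the grid. The other runs from the left side to a detour further to the right. These four points alternate on the outer face, so the two paths meet, a contradiction. Hence $\OPT_c\le3$.
\end{proof}

\section{A Mechanism that is Truthful in Expectation}\label{sec:mech}
The rounding can put an ad in a paying slot only because other ads need it as a neighbor, and we do not claim that it is monotone. Withholding clicks lets us apply the method of Lavi and Swamy \cite{LS}.

\begin{theorem}\label{thm:mech}
Suppose that the platform can withhold clicks. For $0\le d\le c$, \sym{} has a mechanism that is truthful in expectation and has expected welfare at least $\OPT_{c+d}/(2\rho)$, with $\rho$ as in Theorem~\ref{thm:main}. Its expected running time is $2^{O(c)}$ times a polynomial.
\end{theorem}
\begin{proof}
The objective of the relaxation has the form $\sum_iv_iz_i(x)$, where the fractional CTRs $z_i(x)$ and the feasible region do not depend on the bids. Let $z$ be the vector of an optimal solution for the bids. Consider the program
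\[
\min\Big\{\sum_\theta\pi_\theta\ :\ \sum_\theta\pi_\theta\,CTR_i(\theta)\ge z_i/\rho\ \ \forall i,\quad\pi\ge0\Big\},
\]
with CTRs for window $c$. Its dual maximizes $u\cdot z/\rho$ over $u\ge0$, subject to $\sum_iu_iCTR_i(\theta)\le1$ for all $\theta$.

If $u\cdot z/\rho>1$, run the algorithm of Theorem~\ref{thm:main} with valuations $u$. The relaxation then has value at least $u\cdot z$, so the output violates a dual constraint. As in \cite{CV,LS}, the ellipsoid method therefore yields a solution $\pi$ of polynomial support and value at most $1$. Complete it to a distribution with the empty allocation.

Draw $\theta$ from $\pi$. Withhold the clicks of each ad $i$ with the probability that makes its expected CTR exactly $z_i/\rho$. Charge the VCG payments of the relaxation, divided by $\rho$. Expected utilities are then those of the fractional VCG mechanism divided by $\rho$, so truthful bidding is optimal. The expected welfare is $\LP_{c+d}/\rho$.
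\end{proof}

\section{Conclusions}
With symmetric binary externalities and no reset, a memory of $c$ slots costs at most a factor $\widetilde O(\sqrt c)$ in approximation, for arbitrary valuations. Against a benchmark whose memory is longer by a fixed fraction, it costs only a polylogarithmic factor. We made no attempt to optimize the powers of $\log c$ or the constants. They are large, so the improvement over set packing is asymptotic.

Several questions remain. At the exact window, the gap of the relaxation lies between $\Omega(c^{1/3})$ and $\widetilde O(\sqrt c)$, and we have no hardness result that grows with $c$ for this subclass. Our proof traverses paths in both directions and joins them at no cost, so it does not cover asymmetric or fractional externalities. Finally, we do not know whether a sublinear loss can be achieved truthfully without withholding clicks.

\begin{thebibliography}{99}
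\bibitem{AFMP} G.~Aggarwal, J.~Feldman, S.~Muthukrishnan, and M.~P\'al. Sponsored search auctions with Markovian users. In \emph{WINE}, 2008.
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.
\bibitem{Berman} P.~Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. In \emph{SWAT}, 2000.
\bibitem{BCPS} M.~Buci\'c, M.~Christoph, A.~Pokrovskiy, and R.~Steiner. Towards the Lov\'asz conjecture via sublinear expanders. arXiv:2606.09742, 2026.
\bibitem{CV} R.~Carr and S.~Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 20(3), 2002.
\bibitem{CCG} M.~Chudnovsky, W.~H. Cunningham, and J.~Geelen. An algorithm for packing non-zero $A$-paths in group-labelled graphs. \emph{Combinatorica}, 28(2), 2008.
\bibitem{FKT} D.~Fotakis, P.~Krysta, and O.~Telelis. Externalities among advertisers in sponsored search. In \emph{SAGT}, 2011.
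\bibitem{GRSV} N.~Gatti, M.~Rocco, P.~Serafino, and C.~Ventre. Towards better models of externalities in sponsored search auctions. arXiv:1604.04095, 2016.
\bibitem{Gong} M.~Gong, B.~Edgar, J.~Fan, G.~Lin, and E.~Miyano. Approximation algorithms for covering vertices by long paths. arXiv:2208.03294, 2022.
\bibitem{GL} V.~Guruswami and E.~Lee. Inapproximability of $H$-transversal/packing. arXiv:1506.06302, 2015.
\bibitem{KM} D.~Kempe and M.~Mahdian. A cascade model for externalities in sponsored search. In \emph{WINE}, 2008.
\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM}, 58(6), 2011.
\bibitem{LST} E.~Lee, O.~Svensson, and T.~Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831, 2024.
\bibitem{LM} B.~Li and A.~Methuku. A nearly linear bound for the Lov\'asz conjecture. arXiv:2609.38135, 2026.
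\bibitem{MZ} J.~Ma and Z.~Zhao. Linear circumference in vertex-transitive graphs. arXiv:2610.02053, 2026.
\bibitem{Mader} W.~Mader. \"Uber die Maximalzahl kreuzungsfreier $H$-Wege. \emph{Archiv der Mathematik}, 31, 1978.
\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B}, 41(1), 1986.
\bibitem{TZ} M.~Taziki and R.~Zenklusen. Improved approximation for weighted $k$-set packing via a simple two-phase approach. arXiv:2611.20724, 2026.
\end{thebibliography}

\end{document}
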